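\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Universality Before the Limit:\\The Phase Diagram of Gradient Descent at Finite Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gradient descent on a balanced linear chain of depth \(2n\) is a one-dimensional map. Hofmann showed that, with learning rate \(c/n\), this map converges to a Ricker-type limit, and that each nondegenerate threshold defined by finitely many equations converges with it. We prove that the phase diagram is universal before any limit is taken. For every \(n\ge2\), and for the limit map, an increasing homeomorphism of the parameter axis identifies the entire diagram, up to the merging of the two wells, with that of the logistic family. It preserves kneading sequences and the periods and multipliers of stable cycles. Hence topological entropy never decreases with the learning rate, and every periodic window occurs exactly once.

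We also prove that the accumulation point of the period-doubling cascade is an analytic function of \(1/n\), that the expansion of the flip thresholds is uniform along the cascade, and that Feigenbaum's scaling law holds at each of these depths. The proof makes the learning rate complex and adds a small weight decay. The learning rates with a trapped critical orbit then form a single copy of the Mandelbrot set.
\end{abstract}

\tableofcontents

\section{Introduction}

Painlev\'e observed that the shortest route between two real truths often passes through the complex domain \cite{Painleve}. We take that route to a question about learning rates.

The question is whether the behavior of gradient descent beyond the edge of stability depends on depth. Networks are commonly trained in this regime \cite{Cohen}, and in small models a growing learning rate produces oscillation, period doubling and chaos \cite{Chen,Ghosh}. Hofmann \cite{Hofmann} isolated the role of depth in the losses
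\[
 \ell_n(x)=\frac1{4n}(x^{2n}-1)^2 .
\]
With learning rate \(c/n\) and in the coordinate \(u=x^{2n}\), the gradient maps converge to \(u\mapsto ue^{2cu(1-u)}\). A threshold given by a finite system of equations is analytic in \(1/n\) for large \(n\), provided the system is nondegenerate.

This leaves three matters open. The comparison is asymptotic, so it says nothing about a given depth. It treats one threshold at a time and assumes nondegeneracy, so it does not exclude repeated windows or cascades that run backwards. It also does not reach the accumulation point of the cascade, whose analytic dependence on depth is explicitly left unproved in \cite{Hofmann}.

Our two main results address these matters for every \(n\in\{2,3,\dots,\infty\}\).

\emph{Proposition~\ref{prop:main}} shows that the gradient family is the logistic family \(Q_r(y)=ry(1-y)\), traversed once and in order. The identification covers all post-edge learning rates below the value \(c_*\) at which the wells merge, and \(c_*=\infty\) for the limit map.

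\emph{Proposition~\ref{prop:cascade}} shows that all superstable parameters, all flips, and the accumulation point are nondegenerate. Each lies on an analytic curve running from \(n=2\) to \(n=\infty\), and the cascade obeys Feigenbaum's law.

Section~\ref{sec:family} fixes notation. Section~\ref{sec:complex} contains the complex construction, and Sections~\ref{sec:real} and~\ref{sec:cascade} derive the two results from it. The appendices follow the same order and give the proofs. No step relies on numerical computation.

\section{The Depth Family}
\label{sec:family}

\subsection{The Map in Additive Coordinates}

Put \(\eps=1/n\). In the coordinate \(u=x^{2n}\), a gradient step on \(\ell_n\) with learning rate \(c/n\) is
\[
 h^{(\eps)}_c(u)=u\bigl(1-\eps c\,u^{1-\eps}(u-1)\bigr)^{2/\eps}.
\]
Throughout, \(\eps\) is a real number with
\[
 0\le\eps\le\tfrac12 ,
\]
and formulas at \(\eps=0\) are read as limits. This includes every balanced chain with \(L=2/\eps\ge4\) layers. In the coordinate \(w=\log u\) the map becomes
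\begin{equation}\label{eq:Phi}
 \Phi_c(w)=w+\frac2\eps\log\bigl(1+\eps cB(w)\bigr),
 \qquad B(w)=e^{(1-\eps)w}-e^{(2-\eps)w}.
\end{equation}
With \(X=ce^{(1-\eps)w}\) and \(Y=ce^{(2-\eps)w}\), we have
\begin{equation}\label{eq:N}
 cB=X-Y,\qquad \Phi_c'=\frac{N}{1+\eps cB},\qquad N=1+(2-\eps)X-(4-\eps)Y .
\end{equation}

For \(c>0\), the \emph{principal branch} is the half-line \(w<w_{\rm out}(c)\) on which \(1+\eps cB>0\). For \(\eps=0\) it is the whole line. We use two facts from \cite{Hofmann}. On this branch \(\Phi_c\) has a single critical point \(p=p(c)\), a nondegenerate maximum, and \(h_c^{(\eps)}\) has negative Schwarzian derivative away from its critical point.

Write \(v=\Phi_c(p)\). The \emph{core} is the interval \([\Phi_c(v),v]\). The \emph{kneading sequence} records, for each \(j\ge1\), whether \(\Phi_c^j(p)\) is left of, equal to, or right of \(p\), using the symbols \(\mathsf L,\mathsf C,\mathsf R\). A cycle with multiplier \(\mu\) is \emph{attracting} if \(|\mu|<1\), \emph{neutral} if \(|\mu|=1\), and \emph{nonrepelling} in either case.

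\subsection{Where the Wells Merge}

The dynamics stays in one well as long as \(v\) belongs to the principal branch. This condition determines the parameter range of the paper.

\begin{proposition}[Well-merging threshold]\label{prop:range}
There is \(c_*(\eps)\in(\frac12,\infty]\) such that \(v(c)<w_{\rm out}(c)\) exactly for \(0<c<c_*(\eps)\). It is infinite only for \(\eps=0\), and
\[
 c_*(1/n)=\log n-\log\log n+\log4+o(1).
\]
\end{proposition}

See Appendix~\ref{app:family} for the proof. Since \(\Phi_c'(0)=1-2c\), the minimum \(w=0\) is superstable at \(c=\frac12\) and flips at \(c=1\). It therefore suffices to study \(\frac12<c<c_*\).

\subsection{History and Related Work}

The family \(h_c^{(\eps)}\) and its limit are due to Hofmann \cite{Hofmann}. Chen et al.\ \cite{Chen} divided the case \(n=1\) into monotone, catapult, periodic, chaotic and divergent phases. At larger depth, Ghosh et al.\ \cite{Ghosh} and MacDonald et al.\ \cite{MacDonald} analyze the first two-cycle, and Kreisler et al.\ \cite{Kreisler} prove that a measure of sharpness decreases along trajectories. These three works allow unbalanced layers, which we do not. They do not determine the order of the later bifurcations.

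\section{Complex Learning Rates}
\label{sec:complex}

\subsection{A Strip That Moves with the Learning Rate}

Let \(c\) range over \(\Omega=\mathbb C\setminus(-\infty,0]\), and set
\[
 k=\tfrac32-\eps\in[1,\tfrac32],\qquad S_c=\{w:\ |\arg c+k\Im w|<\pi\}.
\]
The edges of this strip lie at the heights \(y_\pm=(\pm\pi-\arg c)/k\). At a point \(w=\xi+iy\) of either edge, \(ce^{kw}\) is a negative number. Since \(X=ce^{kw}e^{-w/2}\) and \(Y=ce^{kw}e^{w/2}\), it follows that
\begin{equation}\label{eq:edge}
 \Im X=|c|\,e^{(k-1/2)\xi}\sin\frac y2,\qquad
 \Im Y=-|c|\,e^{(k+1/2)\xi}\sin\frac y2 .
\end{equation}
Because \(k\ge1\), we have \(0<\pm y_\pm<2\pi\). Thus \(\Im(cB)\) and \(\Im N\) are positive on the upper edge and negative on the lower edge. This is the essential use of \(\eps\le\frac12\).

These signs have a geometric meaning in the chart
\[
 \zeta(w)=\frac2\eps\bigl(e^{\eps w/2}-1\bigr),
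\]
which is an affine function of the original weight \(x\). The image \(\Sigma_c=\zeta(S_c)\) is a sector of opening \(\pi\eps/k\le\pi/2\), or a strip if \(\eps=0\). The gradient step reads
\begin{equation}\label{eq:G}
 G_c(\zeta(w))=\zeta(w)+2cB(w)\,\zeta'(w),\qquad G_c'(\zeta(w))=N(w).
\end{equation}
On both edges the step points strictly outward. As \(\Sigma_c\) is convex, it ends outside \(\overline{\Sigma_c}\), however long it is.

Let \(U_c\) be the set of \(w\in S_c\) with \(G_c(\zeta(w))\in\Sigma_c\), and define \(\Phi_c=\zeta^{-1}\circ G_c\circ\zeta\) there. This is \eqref{eq:Phi} with the principal logarithm, because \(\frac\eps2|\Im(\Phi_c(w)-w)|<\pi/2\).

\begin{proposition}[Double cover]\label{prop:cover}
For every \(c\in\Omega\), the map \(\Phi_c:U_c\to S_c\) is proper of degree two, and the components of \(U_c\) are simply connected. The function \(N\) has exactly one zero \(p(c)\) in \(S_c\). This zero is simple, holomorphic in \(c\), and satisfies \(|\Im p(c)|<\pi\). The component \(\Lambda\) of \(\{c\in\Omega:p(c)\in U_c\}\) containing \((0,\infty)\) is simply connected.
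\end{proposition}

\subsection{Weight Decay}

A proper holomorphic map \(V'\to V\) of degree two between topological discs is \emph{quadratic-like} if \(V'\Subset V\). Its filled Julia set consists of the points that never leave \(V'\). Our double cover does not have this form, because the left end of the strip, which is the saddle \(x=0\), is a neutral fixed point.

Weight decay makes the saddle attracting. Multiplying \(x\) by \(e^{-\eps\eta/2}\) after each step gives
\[
 \Phi_{c,\eta}=\Phi_c-\eta,\qquad \eta>0 .
\]
For \(c\in\Lambda\), this map becomes quadratic-like once the strip is truncated. Define
\[
 M_\eta=\{c\in\Lambda:\ \text{the \(\Phi_{c,\eta}\)-orbit of \(p(c)\) stays in \(U_c\) and is bounded}\}.
\]

\subsection{A Mandelbrot Set of Learning Rates}

We use the following theorems of Douady and Hubbard \cite[Chapters I, II and IV]{DH}.

\begin{enumerate}[label=(DH\arabic*),leftmargin=*]
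\item A quadratic-like map whose critical point does not escape is hybrid equivalent to a unique polynomial \(z^2+\chi\), with \(\chi\) in the Mandelbrot set \(\mathcal M\). Here a hybrid equivalence is a quasiconformal conjugacy near the filled Julia set whose \(\bar\partial\)-derivative vanishes almost everywhere on that set. It preserves attracting multipliers, and it can be chosen real for real maps. In an analytic family, the \emph{straightening} \(\chi\) is continuous on the set of nonescaping parameters.
\item Suppose an analytic family is parameterized by a topological disc and its set of nonescaping parameters is compact. Suppose the critical value minus the critical point winds once around \(0\) along a Jordan curve enclosing that set. Then \(\chi\) maps that set homeomorphically onto \(\mathcal M\).
\end{enumerate}

The main work is to prove compactness of \(M_\eta\). The delicate part of the boundary of \(\Omega\) is the negative axis. There the iteration is gradient ascent, and we show that the saddle must capture the critical orbit. The winding number is one because the equations for a superstable fixed point are linear in \((X,Y)\).

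\begin{proposition}[One copy of the Mandelbrot set]\label{prop:mandel}
For every \(\eta>0\), the set \(M_\eta\) is compact, and straightening is a homeomorphism \(\chi_\eta:M_\eta\to\mathcal M\).
\end{proposition}

Propositions~\ref{prop:cover} and~\ref{prop:mandel} are proved in Appendix~\ref{app:complex}.

\subsection{History and Related Work}

Straightening and the winding criterion belong to Douady and Hubbard \cite{DH}. Lomonaco \cite{Lomonaco} developed a version that retains a neutral fixed point. We perturb that point away instead, which allows the transcendental limit and noninteger depths to be treated together. Our argument on the negative axis is a variant of Fatou's proof that a basin of attraction contains a critical point \cite{Milnor}.

\section{The Real Phase Diagram}
\label{sec:real}

\subsection{Removing the Weight Decay}

On real learning rates, \(\chi_\eta\) is real, continuous and injective, so it is monotone. The quadratic-like structure degenerates as \(\eta\downarrow0\), but monotonicity survives the limit. Density of attracting cycles then prevents the limiting function from having a jump or a plateau.

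\begin{proposition}[Exact universality]\label{prop:main}
For every \(0\le\eps\le\frac12\) there is a unique increasing homeomorphism
\[
 R_\eps:(\tfrac12,c_*(\eps))\longrightarrow(2,4)
\]
with the following properties, where \(r=R_\eps(c)\).
\begin{enumerate}[label=(\roman*)]
\item The maps \(h_c^{(\eps)}\) and \(Q_r\) have the same kneading sequence.
\item One of them has a nonrepelling cycle of period \(q\) and multiplier \(\mu\) if and only if the other does.
\item If \(r\ge1+\sqrt5\), so that the cores contain the critical points, the two maps are topologically conjugate on their cores.
\end{enumerate}
For \(c\le1\), one has \(R_\eps(c)=1+2c\).
\end{proposition}

Appendix~\ref{app:real} contains the proof.

\subsection{Consequences for Training}

Composing \(R_{1/n}\) with \(R_0^{-1}\) identifies the diagram at depth \(2n\) with the diagram of the Ricker-type limit. Topological entropy is determined by the kneading sequence, and it is nondecreasing in the logistic family \cite{MT}. This gives the following.

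\begin{corollary}[No reversals]
For \(0\le\eps\le\frac12\), the topological entropy of \(h_c^{(\eps)}\) on its core is nondecreasing in \(c\in[1,c_*)\). Every periodic window of the logistic family with \(r>3\) occurs exactly once, in the logistic order. Within each window the multiplier decreases strictly from \(1\) to \(-1\).
\end{corollary}

For example, \(ue^{2cu(1-u)}\) has exactly one window of period three on the entire half-line \(c>1\).

\subsection{History and Related Work}

Monotonicity of the logistic family goes back to Milnor and Thurston, Douady and Hubbard, and Sullivan; see \cite{MT}. The closest general result known to us is that of Levin, Shen and van Strien \cite{LSS}, who treat classes of families \(f+b\) and \(bf\) with one free singular value. Their Corollary~2.7 gives monotonicity for \(n=1\), since \(h_c^{(1)}\) is linearly conjugate to \((1+c)^2y(1-y)^2\). Entropy is therefore monotone for every member of the family \(\ell_n\). Recent preprints \cite{BR,Power} address the power-law family \(|x|^\ell+b\).

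For \(n\ge2\) the gradient map has \(4n-2\) complex critical points, with critical values that move with \(c\). The strip \(S_c\) separates the relevant critical point from all the others.

\section{The Accumulation Curve}
\label{sec:cascade}

\subsection{Thresholds as Functions of Depth}

Each logistic parameter \(r\in(2,4)\) now defines a curve
\[
 C_r(\eps)=R_\eps^{-1}(r),\qquad 0\le\eps\le\tfrac12 .
\]
In the principal cascade, let \(s_j(\eps)\) and \(c_j(\eps)\) be the curves on which the \(2^j\)-cycle is superstable and flips, respectively. Let \(c_\infty(\eps)\) be the curve of the Feigenbaum parameter \(r_\infty\). By Proposition~\ref{prop:main},
\[
 s_j<c_j<s_{j+1},\qquad c_j\uparrow c_\infty .
\]

\subsection{Transversality and Feigenbaum Scaling}

A monotone family could still cross a threshold with zero speed. In the complex plane, such a crossing would produce several nearby learning rates with the same straightening. Proposition~\ref{prop:mandel} forbids this for \(\eta>0\), and Hurwitz's theorem transfers the conclusion to \(\eta=0\).

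\begin{proposition}[Analytic thresholds and Feigenbaum's law]\label{prop:cascade}
Every curve \(C_r\) is continuous, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item If \(Q_r\) has a cycle with multiplier in \([-1,1)\), then \(C_r\) is real-analytic on \([0,\frac12]\).
\item All \(c_j\), and \(c_\infty\), extend holomorphically to one complex neighborhood of \([0,\frac12]\), on which \(c_j\to c_\infty\) uniformly. In particular,
\[
 c_j(1/n)=c_j(0)+\frac{c_j'(0)}{n}+O(n^{-2})
\]
uniformly in \(0\le j\le\infty\).
\item For each \(\eps\in[0,\frac12]\) there is \(A(\eps)>0\) such that
\[
 c_\infty(\eps)-s_j(\eps)\sim A(\eps)\,\delta^{-j}\qquad(j\to\infty),
\]
where \(\delta=4.669\ldots\) is Feigenbaum's constant.
\end{enumerate}
\end{proposition}

We prove this in Appendix~\ref{app:cascade}.

\subsection{History and Related Work}

The scaling law was discovered by Feigenbaum and by Coullet and Tresser. The theory of Sullivan \cite{Sullivan}, McMullen \cite{McMullen} and Lyubich \cite{Lyubich99} establishes it for families that cross the Feigenbaum hybrid class transversally. That hypothesis must be checked for each family, and checking it is our contribution here. Part (i) uses Hofmann's implicit-function argument \cite{Hofmann}, with the nondegeneracy assumption now proved and the range extended to \(n\ge2\).

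\section{Conclusion}

For balanced chains with at least four layers, depth changes the positions of the thresholds within a well, but neither the list of regimes nor their order. The cascade moves analytically with depth, together with its accumulation point.

The results have three limits. The strip construction fails for \(\frac12<\eps<1\), a range that contains no member of the family \(\ell_n\) but does contain the three-layer chain. For parameters not covered by Proposition~\ref{prop:cascade}(i) and (ii), we prove only continuity of \(C_r\). Finally, we do not treat unbalanced layers or the cross-well regime \(c>c_*\).

\appendix

\section{Derivations for Section~\ref{sec:family}: The Depth Family}
\label{app:family}

\subsection{Proof of Proposition~\ref{prop:range}}

The case \(\eps=0\) is immediate, so let \(\eps>0\). We have \(N(0)=1-2c\). For \(c\le\frac12\), this gives \(p\ge0\) and \(v\le p<w_{\rm out}\). For \(c>\frac12\), it gives \(p<0\), and hence
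\[
 v'(c)=\frac{2B(p)}{1+\eps cB(p)}>0 .
\]
Moreover \(v\to\infty\) as \(c\to\infty\), while \(w_{\rm out}\) decreases. The two functions therefore cross exactly once.

Take \(\eps=1/n\) and \(c=\log n-\log\log n+b\), with \(b\) fixed. The equation \(N(p)=0\) gives \(e^p=\frac12+O(1/c)\). Since \(\eps c^2\to0\), we get \(v=c/2-\log2+o(1)\). The equation \(u^{1-\eps}(u-1)=n/c\) gives \(w_{\rm out}=\frac12\log(n/c)+o(1)\). Thus \(v-w_{\rm out}\to b/2-\log2\), which changes sign at \(b=\log4\). \qed

\subsection{A Common Trapping Interval}
\label{app:trap}

Let \(J=[c',c'']\subset(\frac12,c_*)\). Choose \(b\) between \(v(c'')\) and \(w_{\rm out}(c'')\), so that \(v<b<w_{\rm out}\) throughout \(J\). Then choose \(a<\min\{p(c),\Phi_c(b)\}\) for all \(c\in J\). Since \(\Phi_c(w)>w\) for \(w<0\), each \(\Phi_c\) with \(c\in J\) maps \(I=[a,b]\) into its interior. The same holds for \(\Phi_{c,\eta}\) with \(\eta\) small.

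The inequality \(\Phi_c(w)>w\) also shows that all real cycles of \(\Phi_c\) lie in the invariant interval \([\min\{p,\Phi_c(v)\},v]\) spanned by the critical orbit.

\section{Derivations for Section~\ref{sec:complex}: Complex Learning Rates}
\label{app:complex}

\subsection{Proof of Proposition~\ref{prop:cover}}

We apply the argument principle on the rectangle \(S_c\cap\{|\Re w|<T\}\), whose height is \(2\pi/k\). Changes of argument are stated up to errors that vanish as \(T\to\infty\).

\emph{Degree.} Fix \(z_0\in\Sigma_c\) and put \(F(w)=G_c(\zeta(w))-z_0\). On the right side, \(F\sim-2ce^{(2-\eps/2)w}\), so its argument increases by
\[
 \Bigl(2-\frac\eps2\Bigr)\frac{2\pi}{k}=2\pi+\frac{(1+\eps)\pi}{k}.
\]
On the other three sides, \(G_c\circ\zeta\) avoids the ray from \(z_0\) in the direction of the axis of \(\Sigma_c\). Indeed, the edges are mapped outside \(\Sigma_c\), and the image of the left side tends to the vertex, or to real part \(-\infty\) if \(\eps=0\). Measure the argument from this ray, with values in \((0,2\pi)\). Along these three sides it runs from
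\[
 \frac{y_+}{2}+\frac{\pi\eps}{2k}
 \qquad\text{to}\qquad
 2\pi+\frac{y_-}{2}-\frac{\pi\eps}{2k},
\]
an increase of \(2\pi-(1+\eps)\pi/k\). The total is \(4\pi\). Every point thus has two preimages counted with multiplicity, and the map is proper of degree two.

If a Jordan curve lies in \(U_c\), then \(G_c\circ\zeta\) maps its interior into the convex hull of the image of the curve, and hence into \(\Sigma_c\). So the components of \(U_c\) are simply connected.

\emph{Critical point.} On the right side, \(N\sim-(4-\eps)Y\), and its argument increases by \(2\pi+\pi/k\). On the left side, \(N\to1\). By \eqref{eq:edge}, the argument runs from \(y_+/2\) to \(0\) along the upper edge, and from \(0\) to \(y_-/2\) along the lower edge. The total is \(2\pi\). There is therefore one simple zero \(p(c)\), and it depends holomorphically on \(c\).

For \(w\in S_c\), the number \(\arg c+(1-\eps)\Im w\) is a convex combination of \(\arg c\) and \(\arg c+k\Im w\). It lies in \((-\pi,\pi)\), so \(X\in\Omega\). At \(p\) we have \((4-\eps)Y=1+(2-\eps)X\). Hence \(Y\in\Omega\), and its principal argument lies between \(0\) and \(\arg X\). The identity \(\Im p=\arg Y-\arg X\) holds modulo \(2\pi\), and it holds exactly for \(c>0\). By continuity it holds exactly on \(\Omega\). This gives \(|\Im p|<\pi\).

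\emph{Parameter domain.} The translation \(w\mapsto w+k^{-1}\log c\) maps \(S_c\) onto \(S_1\). In the chart \(\zeta\) it is an affine map \(A_c\), holomorphic in \(c\). The condition \(p(c)\in U_c\) says that the holomorphic function \(A_c(G_c(\zeta(p(c))))\) takes a value in the convex set \(\Sigma_1\). Since \(\Omega\) is simply connected, the convex-hull argument shows that \(\Lambda\) is simply connected. \qed

\subsection{Quadratic-Like Restrictions}
\label{app:ql}

Fix \(\eta>0\), and put \(T(c)=K+2\bigl|\log|c|\bigr|\). For \(K=K(\eps,\eta)\) large enough, we claim that
\begin{equation}\label{eq:escape}
 w\in U_c,\quad|\Re w|\ge T(c)
 \qquad\Longrightarrow\qquad
 |\Re\Phi_{c,\eta}(w)|\ge|\Re w|+\eta/2 .
\end{equation}
If \(\Re w\le-T(c)\), then \(|cB|\le2|c|e^{\Re w/2}\le2e^{-K/2}\). Thus \(|\Phi_c(w)-w|\le\eta/2\), which suffices. If \(\Re w\ge T(c)\), then
\[
 |cB|\ge\tfrac12|c|e^{3\Re w/2}\ge\tfrac12e^{\Re w}.
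\]
For \(\eps>0\), this makes \(\Re(\Phi_c(w)-w)=\frac2\eps\log|1+\eps cB|\) larger than \(2\eta\). For \(\eps=0\), the increment \(\Phi_c(w)-w\) has modulus at least \(e^{\Re w}\), and its imaginary part has modulus less than \(2\pi\). Either way \eqref{eq:escape} follows.

Let \(c\in\Lambda\), take \(T>T(c)+\eta\) with \(T>|\Re\Phi_{c,\eta}(p)|\), and set \(V=S_c\cap\{|\Re w|<T\}\). Its preimage \(V'\subset U_c\) is a double cover branched at one point, so it is a disc. By \eqref{eq:escape}, it lies in \(|\Re w|\le T-\eta/2\). Its closure misses the edges, since these are mapped outside \(\overline{\Sigma_c}\). Hence \(\Phi_{c,\eta}:V'\to V\) is quadratic-like.

Again by \eqref{eq:escape}, every bounded orbit in \(U_c\) lies in \(|\Re w|<T(c)\). The filled Julia set therefore consists of all such orbits, and \(M_\eta\) is the set of nonescaping parameters. One value of \(T\) serves any relatively compact disc in \(\Lambda\), and gives an analytic family over that disc.

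\subsection{Compactness}

Let \(c^{(i)}\in M_\eta\) converge to a point \(c\) of the Riemann sphere. We show that \(c\in M_\eta\).

If \(c\ne0,\infty\), the critical orbits are uniformly bounded. Along a subsequence they converge termwise to a sequence \((w_j)_{j\ge0}\) in the closure of the limiting strip, with
\begin{equation}\label{eq:limit}
 N(w_0)=0,\qquad G_c(\zeta(w_j))=\zeta(w_{j+1}+\eta),\qquad|\Re w_j|\le T(c).
\end{equation}

\emph{Case 1: \(c\in\Omega\).} No \(w_j\) lies on an edge, because edges are mapped outside \(\overline{\Sigma_c}\). So \(w_0=p(c)\), and its orbit stays in \(U_c\) and is bounded. A component of an open set is relatively closed in it. Thus \(c\in\Lambda\), and \(c\in M_\eta\).

The remaining cases lead to contradictions. In Cases 2 and 3 we write \(c\) for \(c^{(i)}\).

\emph{Case 2: \(c\to\infty\).} The equation \(N=0\) reads
\begin{equation}\label{eq:crit}
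 e^{(1-\eps)w}\bigl((4-\eps)e^w-(2-\eps)\bigr)=1/c .
\end{equation}
Near \(c=\infty\) it has a holomorphic solution tending to \(w_\infty=\log\frac{2-\eps}{4-\eps}\). This solution lies in \(S_c\) for \(c>0\). It cannot cross an edge, where \(N\ne0\), so it equals \(p(c)\) for all large \(c\in\Omega\).

Now \(B(w_\infty)>0\). For \(\eps>0\), we get \(\Re\Phi_{c,\eta}(p)=\frac2\eps\log|c|+O(1)\), with \(2/\eps\ge4\). For \(\eps=0\), the image has modulus asymptotic to \(|c|/2\) and bounded imaginary part. In both cases \(|\Re\Phi_{c,\eta}(p)|>T(c)\), so the orbit is unbounded.

\emph{Case 3: \(c\to0\).} We have
\[
 |X|=|c|^{1/(2-\eps)}\,|Y|^{(1-\eps)/(2-\eps)}.
\]
Thus \(X\to0\) uniformly where \(Y\) is bounded. The equation \(N(p)=0\) forces \(Y(p)\) to be bounded, and then \(Y(p)\to1/(4-\eps)\). The values of \(Y\) along the critical orbit converge termwise to the orbit of \(1/(4-\eps)\) under
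\[
 Y\longmapsto e^{-(2-\eps)\eta}\,Y(1-\eps Y)^{2(2-\eps)/\eps},
\]
which decreases to zero. Fix \(\rho>0\) so small that \(|cB|\le2\rho\) implies \(|\Phi_c(w)-w|\le\eta/2\). For small \(c\), the critical orbit enters the left half-strip \(|Y|\le\rho\), and \(|cB|\le2\rho\) on that half-strip. From then on its real part drops by at least \(\eta/2\) at every step, so it is unbounded.

\emph{Case 4: \(c<0\).} By conjugation symmetry, assume \(\arg c^{(i)}\to-\pi\). The limiting strip is \(S^+=\{0<\Im w<2\pi/k\}\), and Proposition~\ref{prop:cover} gives \(0\le\Im w_0\le\pi\).

Suppose \(w_0\) is real. Then \(w_0<0\) by \eqref{eq:crit}. At any real \(w_j<0\) we have \(cB<0\), so \(G_c(\zeta(w_j))\) is real and smaller than \(\zeta(w_j)\). On \(\overline{S^+}\), the chart \(\zeta\) is real only on the real axis. Hence \(w_{j+1}\) is real and \(w_{j+1}<w_j-\eta\). This contradicts \eqref{eq:limit}.

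Suppose \(w_0\) is not real, and consider the doubled strip \(S=\{|\Im w|<2\pi/k\}\). We first show that \(w_0\) and \(\overline{w_0}\) are the only zeros of \(N\) in \(S\). By Hurwitz's theorem and Proposition~\ref{prop:cover}, there is at most one zero in \(S^+\). Since \(\pi<2\pi/k\), it is \(w_0\). By symmetry, only real zeros remain to be excluded.

On the lines \(\Im w=\pm2\pi/(2-\eps)\) we have \(Y<0\). There \(\Re X=\Re(Ye^{-w})>0\), because \(\pi\le2\pi/(2-\eps)\le4\pi/3\). So \(\Re N>0\) on both lines. Across a distant right side the argument of \(N\) increases by \(4\pi\), and \(N\to1\) on the left. There are thus exactly two zeros between the lines. They are \(w_0\) and \(\overline{w_0}\), and neither is real.

The set \(\Sigma=\zeta(S)\) is still convex, being a strip or a sector of opening \(2\pi\eps/k\le\pi\). Formula \eqref{eq:edge} holds on the edges of \(S\), and \(\sin(\pi/k)\ge0\). Hence \(G_c\circ\zeta\) maps these edges into the complement of \(\Sigma\). It also leaves every compact subset of \(\Sigma\) as \(\Re w\to\pm\infty\). Therefore
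\[
 \Phi_{c,\eta}:\{w\in S:G_c(\zeta(w))\in\Sigma\}\longrightarrow S
\]
is proper, and so are its iterates on their domains. Their critical values are among the points \(w_j\) and \(\overline{w_j}\). None lies in the half-strip \(E=S\cap\{\Re w<-T(c)\}\).

Since \(c<0\), formula \eqref{eq:N} gives \(0<\Phi_c'<1\) far to the left on the real axis. Choose a real point \(a_0\in E\) such that this holds on \((-\infty,a_0]\). Its orbit \(a_j\) decreases to \(-\infty\). As \(E\) is simply connected and contains no critical value, the \(j\)-th iterate has an inverse branch \(\Psi_j:E\to S\) with \(\Psi_j(a_j)=a_0\). For \(j\ge1\),
\[
 \Psi_j'(a_j)=\prod_{l<j}\Phi_c'(a_l)^{-1}\ge\Phi_c'(a_0)^{-1}>1 .
\]
The domains of the maps \(w\mapsto\Psi_j(a_j+w)-a_0\) exhaust \(S\). By Montel's theorem, a subsequence converges to a holomorphic self-map of \(S\) that fixes \(0\) with derivative greater than one. This contradicts the Schwarz lemma. Hence \(M_\eta\) is compact.

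\subsection{Proof of Proposition~\ref{prop:mandel}}

Choose a Jordan disc, relatively compact in \(\Lambda\), that contains \(M_\eta\). The winding number in (DH2) is the number of zeros of \(\Phi_{c,\eta}(p(c))-p(c)\), all of which belong to \(M_\eta\). At such a zero, the values of \(X\) and \(Y\) at \(p\) satisfy
\[
 X-Y=\kappa:=\frac{e^{\eps\eta/2}-1}{\eps}>0,\qquad 1+(2-\eps)X-(4-\eps)Y=0 .
\]
This nonsingular linear system has the solution
\[
 Y=\tfrac12\bigl(1+(2-\eps)\kappa\bigr),\qquad X=Y+\kappa .
\]
Thus \(e^p=Y/X>0\). Since \(|\Im p|<\pi\), we get \(p=\log(Y/X)\in\mathbb R\) and \(c=Xe^{-(1-\eps)p}>0\). Conversely, these values give a zero in \(\Lambda\). It is simple, because \((c,w)\mapsto(X,Y)\) is locally biholomorphic and the linear system is nonsingular. The winding number is one, and (DH2) applies. \qed

\section{Derivations for Section~\ref{sec:real}: The Real Phase Diagram}
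\label{app:real}

\subsection{Results Used}

\begin{description}
\item[(Q) The quadratic family \cite{Orsay,MT,GS,Lyubich97}.]
A quadratic polynomial has at most one nonrepelling cycle, and an attracting cycle attracts the critical point. Only finitely many parameters have a nonrepelling cycle of given period and multiplier. The multiplier is injective on each hyperbolic component of \(\mathcal M\), and it decreases from \(1\) to \(-1\) across each logistic window. The windows are dense in \([1,4]\). A parameter \(r\in(2,4)\) is determined by its kneading sequence together with the period and multiplier of its attracting cycle, or the absence of one.

\item[(G) Negative Schwarzian derivative \cite{Singer,Guckenheimer,CE}.]
Consider unimodal maps with negative Schwarzian derivative and a nondegenerate maximum, on the invariant interval spanned by the critical orbit. Such a map has at most one nonrepelling cycle, and this cycle attracts the critical point. It exists exactly when the kneading sequence is periodic. If the minimal period of that sequence is \(q\), the cycle has period \(q\) or \(2q\). Two such maps with the same kneading sequence, whose cores contain the critical points, are conjugate on their cores provided their nonrepelling cycles, if any, have the same period and attract from the same number of sides.

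\item[(K) Kozlovski's theorem \cite{Kozlovski}.]
Take an analytic family, over an open interval, of analytic unimodal self-maps of an interval with negative Schwarzian derivative and nondegenerate critical point. If two members are not combinatorially equivalent, then the members with an attracting cycle are dense.
\end{description}

\subsection{Proof of Proposition~\ref{prop:main}}

\emph{Construction.} Let \(J=[c',c'']\) with \(\frac12<c'<1\) and \(c'<c''<c_*\). By Appendix~\ref{app:trap}, \(J\subset M_\eta\) for small \(\eta\). For \(c\in J\), the straightening is real, so \(\Phi_{c,\eta}\) is hybrid equivalent to a unique \(Q_r\) with \(r=r_\eta(c)\in[1,4]\). A real hybrid conjugacy preserves kneading sequences and attracting multipliers.

By Proposition~\ref{prop:mandel}, \(r_\eta\) is continuous and injective on \(J\). For \(c<1\), comparing fixed-point multipliers gives \(2-r_\eta(c)\to1-2c\). Thus \(r_\eta\) is increasing for small \(\eta\). Helly's selection theorem and a diagonal argument give \(\eta_i\downarrow0\) such that \(r_{\eta_i}\) converges pointwise on \((\frac12,c_*)\) to a nondecreasing function \(R\). It satisfies \(R(c)=1+2c\) for \(c<1\).

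\emph{Attracting cycles.} We claim the following.
\begin{quote}
\((*)\) If \(c^{(i)}\to c\in(\frac12,c_*)\) and \(r_{\eta_i}(c^{(i)})\to r\), then \(\Phi_c\) has an attracting cycle of period \(q\) and multiplier \(\mu\) if and only if \(Q_r\) does.
\end{quote}
An attracting cycle of either limit persists for its approximants. The conjugacies carry these cycles to the other approximants, with the same multipliers. The resulting cycles attract the critical point, so they lie in the compact interval \(I\) or \([0,1]\). A subsequential limit gives a fixed point of the \(q\)-th iterate with derivative \(\mu\). Since \(\mu\ne1\), distinct fixed points cannot merge there. Its period is therefore exactly \(q\), which proves \((*)\).

\emph{Kneading sequences.} Apply \((*)\) with \(c^{(i)}=c\) and \(\mu=0\). Either both \(\Phi_c\) and \(Q_{R(c)}\) have a periodic critical point, of the same period, or neither does. Every symbol before the first \(\mathsf C\) is stable under small perturbations. Passing to the limit proves (i).

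\emph{Continuity.} Suppose \(R\) jumps at \(c\). For each \(r\) strictly inside the gap, the intermediate value theorem gives \(c^{(i)}\to c\) with \(r_{\eta_i}(c^{(i)})=r\). By (Q), the gap contains two parameters with different attracting multipliers. By \((*)\), both multipliers occur for \(\Phi_c\), and hence for \(Q_{R(c)}\). This contradicts (Q).

\emph{Range.} As \(c\uparrow c_*\), we have \(c\,e^{\Phi_c(v)/2}\to0\). For \(\eps>0\), this holds because \(v\) approaches \(w_{\rm out}\). For \(\eps=0\), it follows from \(v\ge c/2-\log2\) and \(\Phi_c(v)=v-2ce^v(e^v-1)\). Also \(p>\log\frac{2-\eps}{4-\eps}\) by \eqref{eq:crit}, and
\[
 0<\Phi_c(w)-w\le2ce^{w/2}\qquad(w<0).
\]
So the kneading sequence begins with \(\mathsf R\mathsf L^m\), where \(m\to\infty\). By (i), \(R(c)\to4\).

\emph{Strict monotonicity.} Suppose \(R\) is constant on a maximal open interval \((\alpha,\beta)\). Then \(\alpha\ge1\). Choose \(J\) so that its interior meets \((\alpha,\beta)\) and contains two parameters with different kneading sequences; the preceding step allows this. Apply (K) to \(h_c^{(\eps)}\) on \(e^I\). Some parameter of \((\alpha,\beta)\) has an attracting cycle.

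By \((*)\) and continuity of \(R\), every parameter of \([\alpha,\beta)\) has an attracting cycle with the same period and multiplier. The multiplier is analytic near \(\alpha\), so it is constant on both sides of \(\alpha\). By \((*)\) and (Q), so is \(R\). This contradicts maximality. Thus \(R\) is an increasing homeomorphism onto \((2,4)\).

\emph{Neutral cycles and conjugacy.} If there is an attracting cycle, or the kneading sequence is not periodic, then (ii) and (iii) follow from \((*)\) and (G). Otherwise both maps have a neutral cycle. We check that the kneading sequence determines its type. Let \(f\) be either \(h_c^{(\eps)}\) or \(Q_{R(c)}\), and let \(q\) be the minimal period of the sequence.

If the cycle had period \(2q\), two of its points would have the same itinerary. Between them, \(f^{2q}\) would be increasing, with derivative \(1\) at both ends. The minimum principle for negative Schwarzian derivative would make the derivative exceed \(1\) inside. This is impossible, since both ends are fixed. So the period is \(q\), and the sign of the multiplier is given by the parity of the number of symbols \(\mathsf R\) in one period.

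With multiplier \(-1\), the cycle attracts from both sides. With multiplier \(1\), it attracts from only one. Otherwise a \(C^3\)-small perturbation making it repelling would create a nonrepelling cycle on each side, contrary to (G). This proves (ii), and (G) gives (iii). Uniqueness of \(R_\eps=R\) follows from (Q). \qed

\section{Derivations for Section~\ref{sec:cascade}: The Accumulation Curve}
\label{app:cascade}

\subsection{A Transversality Criterion}

Fix \(\eps\in[0,\frac12]\), \(c^\circ\in(\frac12,c_*)\), and a function \(\phi(w)=P(w)e^{-w^2}\) with \(P\) a polynomial. Define \(\Phi_{c,\eta,t}\) by replacing \(cB\) with \(cB+t\phi\) in the definition of \(\Phi_{c,\eta}\).

For \(c\) in a small disc around \(c^\circ\), formula \eqref{eq:edge} bounds \(|\Im(cB)|\) below on the edges by a positive multiple of \(e^{-|\Re w|}\). For small complex \(t\), the perturbation therefore preserves the outward signs. It vanishes at both ends of the strip, and the critical point near \(p(c^\circ)\) persists in the domain. The degree count and the argument of Appendix~\ref{app:ql} apply unchanged. So the maps \(\Phi_{c,\eta,t}\) form an analytic family of quadratic-like maps for each \(\eta>0\), over a neighborhood of \((c^\circ,0)\) that \emph{does not depend on \(\eta\)}.

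\begin{proposition}[Transversality criterion]\label{prop:trans}
Let \(H_i\) and \(H\) be holomorphic functions of \((c,\eta,t)\), with \(H_i\to H\) uniformly near \(o=(c^\circ,0,0)\). Assume that
\[
 H(o)=0,\qquad\partial_tH(o)\ne0,\qquad H(\cdot,0,0)\not\equiv0 .
\]
Assume there are \(q_i\) and \(|\mu_i|<1\) such that, at every zero of \(H_i\) with \(\eta>0\), the filled Julia set of \(\Phi_{c,\eta,t}\) contains a cycle of period \(q_i\) and multiplier \(\mu_i\). Then \(\partial_cH(o)\ne0\).
\end{proposition}

\begin{proof}
On a smaller neighborhood, and for large \(i\), the zero sets are holomorphic graphs \(t=\tau_i(c,\eta)\) converging to \(t=\tau(c,\eta)\). Here \(c\) ranges over a fixed disc \(D\). Choose \(\eta_i\downarrow0\).

Along the graph of \(\tau_i(\cdot,\eta_i)\), the attracting cycle traps the critical point. The straightening is continuous there by (DH1), and takes finitely many values by (Q). It is therefore constant. Since \(\chi_{\eta_i}\) is injective, \(\tau_i(\cdot,\eta_i)\) has at most one zero in \(D\).

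Near such a zero, let \(m(c,t)\) be the multiplier of the attracting cycle. The function \(m(\cdot,0)\) is injective, being the composition of \(\chi_{\eta_i}\) with the multiplier on a hyperbolic component. Since \(m\) is constant along the graph,
\[
 0\ne\partial_cm=-\partial_tm\;\partial_c\tau_i .
\]
So the zero is simple. By Hurwitz's theorem, \(\tau(\cdot,0)\), which is not identically zero, has at most one zero counted with multiplicity. Hence \(\partial_c\tau(c^\circ,0)\ne0\), as required.
\end{proof}

\subsection{Periodic Thresholds and Continuity}

Let \(Q_r\) have a \(q\)-cycle with multiplier \(\mu\in[-1,1)\). Fix \(\eps^\circ\in[0,\frac12]\), and put \(c^\circ=C_r(\eps^\circ)\). The corresponding cycle of \(\Phi_{c^\circ}\) continues holomorphically in \((c,\eta,t,\eps)\), including when \(\eps^\circ=0\). Denote its multiplier by \(m\).

By Hermite interpolation, choose \(\phi\) to vanish on the cycle, with \(\phi'\ne0\) at exactly one of its points. If \(\mu=0\), let that point be \(p\). Then \(\partial_tm\ne0\). By Proposition~\ref{prop:main} and (Q), \(m\) is not constant in \(c\). Apply Proposition~\ref{prop:trans} to \(H=m-\mu\) and \(H_i=m-\mu_i\), where \(\mu_i\to\mu\) and \(|\mu_i|<1\). This gives \(\partial_cm\ne0\).

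At \(\eta=t=0\), the equation \(m=\mu\) thus has a holomorphic solution \(c=\hat c(\eps)\) near \(\eps^\circ\), real for real \(\eps\). If \(|\mu|<1\), the critical orbit converges to the cycle, and the kneading sequence is locally constant along this branch. By (Q), \(\hat c=C_r\).

The curves \(C_r\) are therefore continuous for a dense set of \(r\). For each \(\eps\), the function \(r\mapsto C_r(\eps)\) is an increasing homeomorphism. Squeezing between curves of the dense set shows that every \(C_r\) is continuous, and that \(R_\eps(c)\) is jointly continuous.

If \(\mu=-1\), then \(R_\eps(\hat c(\eps))\) is continuous, and it takes finitely many values by Proposition~\ref{prop:main}(ii) and (Q). So \(\hat c=C_r\) again. This proves the continuity statement and part (i) of Proposition~\ref{prop:cascade}.

\subsection{The Accumulation Point}

Put \(c^\circ=c_\infty(\eps^\circ)\) and \(f=\Phi_{c^\circ}\). This is a real-analytic unimodal map with a nondegenerate critical point and the kneading sequence of \(Q_{r_\infty}\). Let \(\mathcal P\) be the closure of its critical orbit. We use three results of renormalization theory.

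\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item \emph{Complex bounds} \cite{Sullivan,McMullen,CST}. For every complex neighborhood \(W\) of \(\mathcal P\) and all large \(l\), the iterate \(f^{2^l}\) has a real quadratic-like restriction around \(p\). It is hybrid equivalent to \(Q_{r_\infty}\), and its domain and the first \(2^l\) images of that domain lie in \(W\).
\item \emph{Hybrid lamination} \cite[Sections 4 and 5]{Lyubich99}. The hybrid classes of quadratic-like germs with connected Julia set form a lamination with complex analytic leaves of codimension one. Renormalization is analytic, and its derivative sends vectors transverse to a leaf to vectors transverse to the image leaf.
\item \emph{Universality} \cite[Universality Theorem]{Lyubich99}. Suppose a real-analytic one-parameter family of quadratic-like maps crosses the class of \(Q_{r_\infty}\) transversally. For large \(i\), it meets the superstable class of period \(2^i\) in the cascade at a unique nearby parameter. The distance of that parameter from the crossing is asymptotic to a positive constant times \(\delta^{-i}\).
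\end{enumerate}

\emph{A transverse perturbation.} Fix one renormalization \(g=f^q\), with \(q=2^l\). By (R2) and Runge's theorem, there is a polynomial \(\psi\) such that \(g+t\psi\) is transverse to the class of \(g\).

The set \(\mathcal P\) lies in \(q\) disjoint compact intervals permuted cyclically by \(f\). Only one of them, the central one, contains \(p\). Let \(W\) be a union of thin convex neighborhoods of these intervals, with disjoint closures. Take them so thin that orbits in \(W\) visit them in cyclic order, that \(\overline W\subset U_{c^\circ}\), and that \((f^{q-1})'\circ f\) has no zero on the closure of the central one. Define
\[
 \phi_0=\frac{(1+\eps^\circ c^\circ B)\,\psi}{2\,(f^{q-1})'\circ f}
\]
on the central component, and \(\phi_0=0\) on the others. Adding \(t\phi_0\) to \(c^\circ B\) changes the return map \(f^q\) by \(t\psi+O(t^2)\) along orbits that stay in \(W\).

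By (R1), choose a deeper renormalization \(f^{q'}\), with \(q'=2^{l'}\), whose orbit lies in \(W\). It is also a renormalization of \(g\). The perturbations \(\phi_0\) and \(\psi\) induce the same first variation of it, and this variation is transverse by (R2). By Runge's theorem, \(\phi_0\) is a uniform limit on \(\overline W\) of functions \(P(w)e^{-w^2}\). A sufficiently close approximation \(\phi\) is still transverse.

\emph{Transversality in the learning rate.} The deeper renormalization persists for complex \((c,\eta,t,\eps)\) near \((c^\circ,0,0,\eps^\circ)\). By (R2), the nearby leaves are graphs depending continuously on their labels \(\gamma\in\mathcal M\). Pulling back their equations gives holomorphic functions \(H_\gamma(c,\eta,t,\eps)\) on a common neighborhood. They depend continuously on \(\gamma\), and they vanish exactly where the renormalization has straightening \(\gamma\).

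Let \(\gamma_\infty\) label the Feigenbaum class, and let \(\gamma_i\to\gamma_\infty\) label the superstable classes of the cascade. At \(\eps=\eps^\circ\), we check the hypotheses of Proposition~\ref{prop:trans} for \(H=H_{\gamma_\infty}\) and \(H_i=H_{\gamma_i}\). We have just arranged \(\partial_tH\ne0\). A zero of \(H_i\) gives a superstable cycle of period \(2^iq'\) near \(\overline W\), which lies in the filled Julia set when \(\eta>0\). Finally \(H(\cdot,0,0)\not\equiv0\), since the parameters \(s_j(\eps^\circ)\to c^\circ\) have a periodic critical point. Hence
\[
 \partial_cH_{\gamma_\infty}(c^\circ,0,0,\eps^\circ)\ne0 .
\]

\emph{Completion of the proof.} For \(\gamma\) near \(\gamma_\infty\), the equation \(H_\gamma(c,0,0,\eps)=0\) now has a unique solution \(c=\hat c_\gamma(\eps)\) near \(c^\circ\). It is holomorphic on a disc around \(\eps^\circ\) independent of \(\gamma\), and it converges uniformly to \(\hat c_{\gamma_\infty}\) as \(\gamma\to\gamma_\infty\). For real \(\gamma\) and \(\eps\), it is real by uniqueness.

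At these real parameters, the kneading sequence of the full map is obtained from that of its renormalization by the fixed substitution of \(l'\) period doublings. Superstable and neutral cycles of the renormalization are cycles of the same kind for the full map. By Proposition~\ref{prop:main} and (Q), the superstable and flip classes of period \(2^i\) therefore give the curves \(s_{i+l'}\) and \(c_{i+l'}\), and \(\gamma_\infty\) gives \(c_\infty\).

Thus \(c_\infty\) and all but finitely many \(c_j\) extend to a common disc around \(\eps^\circ\), with uniform convergence. Part (i) covers the remaining \(j\). Compactness of \([0,\frac12]\) gives the common neighborhood in (ii), and Cauchy's estimates give the uniform expansion. Part (iii) is (R3) applied to the family of deeper renormalizations with parameter \(c\). \qed

\begin{thebibliography}{99}
\bibitem{BR} M. Benedicks and A. Rodrigues. Topological entropy for power-law unimodal maps. arXiv:2605.12238, 2026.
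\bibitem{Chen} X. Chen, K. Balasubramanian, P. Ghosal and B. Agrawalla. From stability to chaos: analyzing gradient descent dynamics in quadratic regression. \emph{Trans. Mach. Learn. Res.}, 2024.
\bibitem{CST} T. Clark, S. van Strien and S. Trejo. Complex bounds for real maps. \emph{Comm. Math. Phys.} 355, 2017.
\bibitem{Cohen} J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. \emph{ICLR}, 2021.
\bibitem{CE} P. Collet and J.-P. Eckmann. \emph{Iterated Maps on the Interval as Dynamical Systems}, Part II. Birkh\"auser, 1980.
\bibitem{Orsay} A. Douady and J. H. Hubbard. \emph{\'Etude dynamique des polyn\^omes complexes}. Publ. Math. d'Orsay, 1984--85.
\bibitem{DH} A. Douady and J. H. Hubbard. On the dynamics of polynomial-like mappings. \emph{Ann. Sci. \'Ecole Norm. Sup.} 18, 1985.
\bibitem{Ghosh} A. Ghosh, S. M. Kwon, R. Wang, S. Ravishankar and Q. Qu. Learning dynamics of deep matrix factorization beyond the edge of stability. \emph{ICLR}, 2025.
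\bibitem{GS} J. Graczyk and G. \'Swi\k{a}tek. Generic hyperbolicity in the logistic family. \emph{Ann. of Math.} 146, 1997.
\bibitem{Guckenheimer} J. Guckenheimer. Sensitive dependence to initial conditions for one dimensional maps. \emph{Comm. Math. Phys.} 70, 1979.
\bibitem{Hofmann} T. Hofmann. The map behind the flow: finite-step gradient descent as a dynamical system. arXiv:2607.04993, 2026.
\bibitem{Kozlovski} O. S. Kozlovski. Axiom A maps are dense in the space of unimodal maps in the \(C^k\) topology. \emph{Ann. of Math.} 157, 2003.
\bibitem{Kreisler} I. Kreisler, M. S. Nacson, D. Soudry and Y. Carmon. Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. \emph{ICML}, 2023.
\bibitem{LSS} G. Levin, W. Shen and S. van Strien. Positive transversality via transfer operators and holomorphic motions with applications to monotonicity for interval maps. \emph{Nonlinearity} 33, 2020. Numbering as in arXiv:1902.06732.
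\bibitem{Lomonaco} L. Lomonaco. Parabolic-like mappings. \emph{Ergodic Theory Dynam. Systems} 35, 2015.
\bibitem{Lyubich97} M. Lyubich. Dynamics of quadratic polynomials, I--II. \emph{Acta Math.} 178, 1997.
\bibitem{Lyubich99} M. Lyubich. Feigenbaum--Coullet--Tresser universality and Milnor's hairiness conjecture. \emph{Ann. of Math.} 149, 1999.
\bibitem{MacDonald} L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu and R. Vidal. Convergence rates for gradient descent on the edge of stability in overparametrised least squares. \emph{NeurIPS}, 2025.
\bibitem{McMullen} C. McMullen. \emph{Renormalization and 3-Manifolds which Fiber over the Circle}. Princeton University Press, 1996.
\bibitem{Milnor} J. Milnor. \emph{Dynamics in One Complex Variable}, 3rd ed. Princeton University Press, 2006.
\bibitem{MT} J. Milnor and W. Thurston. On iterated maps of the interval. In \emph{Lecture Notes in Math.} 1342, Springer, 1988.
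\bibitem{Power} Monotonicity of entropy and density of hyperbolicity for \(|x|^\ell+c\). Preprint, arXiv:2612.28929, 2026.
\bibitem{Painleve} P. Painlev\'e. \emph{Analyse des travaux scientifiques}. Gauthier-Villars, 1900.
\bibitem{Singer} D. Singer. Stable orbits and bifurcation of maps of the interval. \emph{SIAM J. Appl. Math.} 35, 1978.
\bibitem{Sullivan} D. Sullivan. Bounds, quadratic differentials, and renormalization conjectures. In \emph{AMS Centennial Publications} II, 1992.
\end{thebibliography}

\end{document}
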